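# Variable Metric Relaxation Methods: Lower Bounds for Every Ellipsoid, and a Faster Conceptual Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goffin showed that every consistent system of linear inequalities in $R^n$ has an ellipsoidal metric in which the maximal distance relaxation method halves the distance to the solution set every $O(n^2)$ steps. He conjectured that overrelaxation reduces this to $O(n)$. Read as an estimate valid from every starting point, the conjecture fails by the whole factor $n$. One system, with exponentially many redundant rows, requires $\Omega(n^2)$ steps in every fixed ellipsoidal metric, for all relaxation parameters in $[0,2]$. If any violated row may be selected, an irredundant system of exponential size still requires $\Omega(n^{3/2}/\ln n)$ steps, and the simplex requires $\Omega(n\ln n)$. The conjectured rate is attained, on every consistent system, by a conceptual method that replaces the ellipsoid with a suitable convex body. This method must be given the body and the means of exponential densities on it.

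## 1. Introduction

A slow first order iteration is classically repaired in two ways. One may change the variables, which leads to Newton's method. One may also lengthen the steps, which for suitably structured linear equations replaces the number of iterations by about its square root (Young [18]).

Goffin [8] carried the first idea over to the relaxation method of Agmon [2] and Motzkin and Schoenberg [13] for linear inequalities. The largest ellipsoid inscribed in the solution set, perturbed and compactified if necessary, serves as a Hessian. In its metric the maximal distance method converges at the rate $(1-n^{-2})^{1/2}$. The ellipsoid method is the corresponding quasi-Newton method [10].

The best rate possible for first order methods on general convex problems is $1-\Theta(1/n)$ (Nemirovski and Yudin [14]). It is reached by cutting plane methods, which store many cuts [17]. In the conclusions of [8], Goffin conjectured that the second idea closes this gap: with the best metric and the best relaxation parameter, the rate should be of the order of $(1-n^{-1})^{1/2}$.

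We read "rate" as in the convergence theorems of [8]. The metric is fixed first, and the estimate must hold from every starting point. A purely asymptotic reading is uninformative when the solution set has an interior, since reflection then terminates finitely [13].

The relaxation method is known to be slow in a prescribed metric (Goffin [9], Telgen [16]). Such examples are cured by a change of variables, as in [8] and in rescaling algorithms such as [7]. A lower bound here must survive every change of variables. We know of no earlier one that goes beyond the order $n$ suggested by the condition number of the simplex.

In section 2 we describe the method and dispose of very badly conditioned metrics.

In section 3 we disprove the conjecture. We add redundant rows to a simplex so that, in every metric, the maximal distance method needs $\Omega(n^2)$ steps to halve the distance from some starting point. The parameters in $[0,2]$ may vary from step to step and may be chosen with full knowledge of the system. Goffin's bound is therefore of the exact order.

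In section 4 we allow any selection of violated rows, which includes the cyclic, random and maximal residual rules. The $n+1$ inequalities of a simplex then require $\Omega(n\ln n)$ steps, and an irredundant system of exponential size requires $\Omega(n^{3/2}/\ln n)$.

In section 5 we replace the ellipsoid by a convex body, not necessarily symmetric. For every consistent system there is a body for which the distance, measured by that body, is halved every $356n$ steps. The method also applies to convex functions, given the approximate shape of a bounded level set. Like the algorithm of [8], it is conceptual: it is told a shape but not a location, and only its steps are counted.

## 2. Relaxation methods and regular metrics

Let $n\ge3$, and let
$$(a^i,x)\le b_i,\qquad i\in M, \tag{LI}$$
be a finite consistent system in $R^n$, with nonzero rows and solution set $P$. Let $H$ be symmetric and positive definite.

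**Algorithm 1: relaxation in the metric $H$.**

1. If $x\in P$, stop.
2. Select a violated row $i$ and a parameter $\rho\in[0,2]$.
3. Replace $x$ by $x_+=x-\rho\,\dfrac{(a^i,x)-b_i}{(a^i,Ha^i)}\,Ha^i$, and go to 1.

Let $g(x)$ be the distance from $x$ to $P$ in the norm $(x,H^{-1}x)^{1/2}$, and let
$$f(x)=\max_i\,\frac{(a^i,x)-b_i}{(a^i,Ha^i)^{1/2}}.$$
The *maximal distance rule* selects a row attaining this maximum, with ties broken arbitrarily.

**Definition 2.1.** A system *resists $q$ steps*, under a given class of selection rules, if for every $H$ there is $x^0\notin P$ such that every run from $x^0$ satisfies $g(x^t)\ge g(x^0)/2$ for all $t\le q$.

The substitution $x=H^{1/2}y$ makes $H$ the identity. We therefore work in the Euclidean norm, with an arbitrary linear image of the given system. Multiplying $H$ by a positive scalar changes neither the runs nor the ratios of distances.

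Write the selected row as $(c,x)\le\ell$, and put $w=((c,x)-\ell)/\|c\|^2$. Then $x_+=x-\rho wc$, and for every $z$,
$$\|x_+-z\|^2=\|x-z\|^2-\rho(2-\rho)w^2\|c\|^2+2\rho w\,\big((c,z)-\ell\big). \tag{2.1}$$
In particular, the distance to any point of $P$ never increases.

Call the metric *regular* if $f(x)\ge n^{-2}g(x)$ for all $x\notin P$.

**Lemma 2.2.** If the metric is not regular, there is $x^0\notin P$ from which every run, under any rule, has $g(x^t)\ge g(x^0)/2$ for $t\le n^2/16$.

*Proof.* Take $x^0\notin P$ with $f(x^0)<n^{-2}g(x^0)$. At each step $w\|c\|\le g(x^t)\le g(x^0)$. By (2.1) with $z=x^0$, a step increases $\|x-x^0\|^2$ by at most $4g(x^0)f(x^0)$. Hence $\|x^t-x^0\|^2\le4t\,g(x^0)^2/n^2$. QED

All our examples are built on a simplex. Let $a^0,\dots,a^n$ span $R^n$ and have sum zero, and put
$$\Delta=\{x:(a^k,x)\le1,\ k=0,\dots,n\},\qquad \bar a=\max_k\|a^k\|.$$
The vertices $p^0,\dots,p^n$ of $\Delta$ satisfy $(a^k,p^i)=1-(n+1)\delta_{ki}$.

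Write $a(\alpha)=\sum\alpha_ka^k$ and $|\alpha|=\sum\alpha_k$. Then $a(\alpha)=0$ only if all the $\alpha_k$ are equal. Call $\alpha$ *reduced* if $\min_k\alpha_k=0$.

**Lemma 2.3.** Let the metric be regular for (LI). Suppose that for each $i=0,\dots,n$ there is a point of $P$ whose tight rows have linearly independent normals $\tilde a^k$, $k\ne i$, with $\|\tilde a^k-a^k\|\le\bar a/(100n^4)$. Then
$$\|a(\alpha)\|\ge\frac{\bar a\,|\alpha|}{4n^4}\qquad\text{for every reduced }\alpha. \tag{2.2}$$

*Proof.* Let $\alpha\ge0$ and $\alpha_i=0$, and let $z$ be the point associated with $i$. Choose $d$ with $(\tilde a^k,d)=\|\tilde a^k\|$ for $k\ne i$. For small $\tau>0$ the point $x=z+\tau d$ has $f(x)=\tau$, so $g(x)\le n^2\tau$.

Every $p\in P$ satisfies $(\sum\alpha_k\tilde a^k,x-p)\ge\tau\sum\alpha_k\|\tilde a^k\|$. Thus $\|\sum\alpha_k\tilde a^k\|\ge n^{-2}\sum\alpha_k\|\tilde a^k\|$, and
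$$\|a(\alpha)\|\ge n^{-2}\sum_k\alpha_k\|a^k\|-\frac{\bar a|\alpha|}{50n^4}.$$
Taking $\alpha_k=1$ for all $k\ne i$ shows that $\|a^i\|\ge\bar a/(2n^2)$, for every $i$. Substituting this in the same inequality gives (2.2). QED

## 3. The maximal distance rule

Consider the system
$$\begin{aligned}(a^k,x)&\le1, &&k=0,\dots,n &&\text{(inner rows)},\\ (a(\alpha),x)&\le6|\alpha|, &&\alpha\in\{0,1,\dots,4n^6\}^{n+1}\text{ reduced and nonzero} &&\text{(outer rows)}.\end{aligned}\tag{3.1}$$
Its solution set is $\Delta$. The outer rows are slack on $\Delta$, so Lemma 2.3 applies.

Overrelaxation can gain speed by building up an oscillation. The outer rows are there to damp it: when it grows, they become the most violated rows and draw the iterate back towards $6\Delta$.

**Lemma 3.1.** In a regular metric, the distance $d$ from any point $x$ to $6\Delta$ satisfies $d^2\le f(x)^2+d^2/n^2$.

*Proof.* Let $d>0$, and let $p$ be the projection of $x$ on $6\Delta$. Then $x-p=a(\alpha)$, where $\alpha\ge0$ is supported on the facets through $p$ and is therefore reduced.

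Put $\beta=4n^6\alpha/\max_k\alpha_k$. By (2.2), $\|a(\beta)\|\ge n^2\bar a$, while $\|a(\beta)-a(\lfloor\beta\rfloor)\|\le n\bar a$. So the outer row $\lfloor\beta\rfloor$ makes with $x-p$ an acute angle whose sine is at most $1/n$. This row is tight at $p$, whence $f(x)\ge d\,(1-n^{-2})^{1/2}$. QED

The next lemma fits the starting point to the metric.

**Lemma 3.2.** The metric can be rescaled so that
$$\|a(\beta)\|\ge s\quad\text{whenever }\beta\ge0,\ \max_k\beta_k\ge s,\ |\beta|\le3s, \tag{3.2}$$
and so that some $v\in2\Delta$ has $g(v)\ge n-2$.

*Proof.* The minimum of $\|a(\beta)\|$ over $\beta\ge0$, $\max_k\beta_k\ge1$, $|\beta|\le3$ is positive, because $n+1>3$. Scale it to be 1. This gives (3.2).

Let $\beta$ be a minimizer and $\beta_i$ its largest entry. Put $\beta'_k=\beta_i-\beta_k$ and $v=2p^i$. Then $\beta'\ge0$, $\beta'_i=0$, $|\beta'|\ge n-2$ and $\|a(\beta')\|=1$. For $p\in\Delta$ we get $\|v-p\|\ge(a(\beta'),v-p)\ge2|\beta'|-|\beta'|\ge n-2$. QED

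**Theorem 3.3.** Under the maximal distance rule, the system (3.1) resists $(n-2)^2/5600$ steps.

*Proof.* By Lemma 2.2 we may assume that the metric is regular. Scale it as in Lemma 3.2, and start at $x^0=v$. We show by induction on $q$ that
$$\|x^q-v\|^2\le1400\,q\qquad\text{for }q\le n^2/1400. \tag{3.3}$$
Since $g(v)\ge n-2$, this proves the theorem. By the induction hypothesis, $\|x^t-v\|\le n$ for $t<q$.

Write the row used at step $t$ as $(c_t,x)\le\ell_t$, with $c_t\in\operatorname{conv}\{a^k\}$ and $\ell_t\in\{1,6\}$. Then $x^{t+1}=x^t-\rho_tw_tc_t$ and $f(x^t)=w_t\|c_t\|$.

Call a step *hot* if it uses an inner row with $\rho_t\ge1$, and *cold* otherwise. Summing over $t<q$, put
$$W=\sum_{\text{hot}}w_t,\qquad Z=\sum_{\text{cold}}\rho_tw_t.$$

*(i) Cold steps are bounded by hot steps.* Let $z\in\lambda\Delta$, with $\lambda\in\{2,6\}$. By (2.1), a step increases $\|x-z\|^2$ by at most
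$$4(\lambda-1)w_t\quad\text{if hot},\qquad\qquad 25-2(6-\lambda)\rho_tw_t\quad\text{if cold}. \tag{3.4}$$
This is immediate for hot steps and for outer rows. For an inner row with $\rho<1$, (3.2) gives $\|c\|\ge1$, so the increase is at most
$$-\rho w^2+2\rho w(\lambda-1)=\rho(10w-w^2)-2(6-\lambda)\rho w,$$
and $10w-w^2\le25$.

Taking $z=v$ and $\lambda=2$, and summing, we get
$$\|x^q-v\|^2+8Z\le4W+25q. \tag{3.5}$$

*(ii) Two successive hot steps.* Let $t<t'<q$ be successive hot steps. Write $w,c,\rho$ and $f=f(x^t)$ for the data of the first, and $w',c',f'$ for those of the second.

Let $p$ be the projection of $x^t$ on $6\Delta$, and $d=\|x^t-p\|$. Since $v\in6\Delta$, we have $d\le n$. Lemma 3.1 then gives $d^2\le f^2+1$. Define
$$r=x^t-p-wc,\qquad r'=x^{t'}-p-w'c'.$$
Since $(c,x^t-p)\ge w\|c\|^2-5$, and likewise at $t'$,
$$\|r\|^2\le d^2-f^2+10w,\qquad \|r'\|^2\le\|x^{t'}-p\|^2-f'^2+10w'.$$
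By (3.4) with $\lambda=6$, we have $\|x^{t'}-p\|^2\le d^2+20w+25(t'-t-1)$. Therefore
$$\|r\|^2+\|r'\|^2\le f^2-f'^2+30w+10w'+25(t'-t). \tag{3.6}$$

On the other hand,
$$r-r'=(\rho-1)wc+w'c'+\sum_{t<\tau<t'}\rho_\tau w_\tau c_\tau$$
is a nonnegative combination of the $a^k$, in which $c$ and $c'$ are single vectors $a^k$. Let $\zeta=\sum_{t<\tau<t'}\rho_\tau w_\tau$. If $w'>\zeta$, then (3.2) applies with $s=\max\{(\rho-1)w,\,w'\}$ and gives $\|r-r'\|\ge w'$. In all cases,
$$w'\le\zeta+\|r-r'\|. \tag{3.7}$$

If $t'$ is the first hot step, the same argument gives (3.6) and (3.7) with $p=v$, $r=0$ and $t=w=f=0$. In that case $\zeta$ is the sum over all $\tau<t'$.

*(iii) Summation.* Sum over all hot steps $t'<q$. The terms $f^2-f'^2$ telescope to a nonpositive number, so (3.6) gives $\sum\|r-r'\|^2\le80W+50q$. By (3.7), the Cauchy–Schwarz inequality and (3.5),
$$W\le Z+\sqrt{q(80W+50q)}\le\frac W2+\frac{25q}8+\sqrt{q(80W+50q)}.$$
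This forces $W\le340q$, and (3.5) now yields (3.3). QED

Suppose that, for some metric and some parameters, the maximal distance method on (3.1) satisfies $g(x^q)\le C\theta^qg(x^0)$ for all $x^0$ and $q$. For large $n$, Theorem 3.3 gives
$$1-\theta=O\big(n^{-2}\ln 2C\big).$$
The conjectured rate would thus require a constant $C$ exponential in $n$. Conversely, $C=1$ and $\theta=(1-n^{-2})^{1/2}$ are attained without overrelaxation [8, Theorems 2.4 and 7.3].

## 4. Arbitrary selection rules

In this section any violated row may be selected, and $n$ is large. The conjectured rate already fails on the simplex. The proof uses the discrete Hilbert transform, as in the estimate of the triangular projection by Kwapień and Pełczyński [12].

**Theorem 4.1.** The system of $n+1$ inequalities defining $\Delta$ resists $\Omega(n\ln n)$ steps under arbitrary selection rules.

*Proof.* Scale so that $\max_k\|p^k\|=\|p^i\|=1$, and start at $x^0=2p^i$. Then $g(x^0)=1$.

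Write $x^{t+1}=x^t-s_ta^{k_t}$ with $s_t\ge0$, and put $S=\sum_{t<q}s_t$ and $N=n+1$. The vectors $y_t=x^t-p^i$ have norm at most 1. Also $g(x^q)\ge(p^i,x^q)-1\ge1-S$, so halving the distance requires $S\ge1/2$.

Extend $y_t$ constantly to $t<0$ and $t>q$, with zero steps there. For $0\le t<q$ and $j\ge0$,
$$(p^{k_t},\,y_{t+1+j}-y_{t-j})\ge Ns_t-\sum_{|\tau-t|\le j}s_\tau.$$
Put $Y_t=\sum_{0\le j<N}(y_{t+1+j}-y_{t-j})/(2j+1)$. Dividing by $2j+1$ and summing over $j$ and $t$ gives
$$\sum_{0\le t<q}\|Y_t\|\ge NS\left(\tfrac12\ln N-1\right).$$

The map $y\mapsto Y$ is a convolution whose multiplier has modulus
$$2\,\Big|\sum_{0\le j<N}\frac{\sin((2j+1)\omega/2)}{2j+1}\Big|.$$
These partial sums of the square wave are bounded uniformly in $N$ and $\omega$. At most $q+2N$ of the vectors $y_\tau$ enter $Y_0,\dots,Y_{q-1}$, so Parseval's identity gives $\sum_{0\le t<q}\|Y_t\|^2=O(q+N)$. Hence $\sum_{0\le t<q}\|Y_t\|=O(q+N)$, and $S\ge1/2$ implies $q=\Omega(N\ln N)$. QED

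To gain a power of $n$ we place many different cones on one polyhedron, so that no metric suits them all.

**The construction.** Put $\psi(x)=\sum_k(a^k,x)^2$, $\xi=1/(400n^5)$, and
$$B=\{x:(a^k,x)+\xi\psi(x)\le1\text{ for all }k\}.$$
For $y$ on the boundary of $\Delta$, let $z=\lambda y$, $0<\lambda<1$, be on the boundary of $B$. The same indices $k$ are tight for $z$ in $B$ as for $y$ in $\Delta$. For these $k$, define the affine functions
$$\ell_{k,z}(x)=(a^k,x)+\xi\psi(x)-1-\xi\psi(x-z).$$
They vanish at $z$ and are negative on the rest of $B$.

Their normals are $\tilde a^k=a^k+\xi\nabla\psi(z)$. Since $\sum_k|(a^k,z)|\le2n$, in every metric
$$\|\tilde a^k-a^k\|\le4n\xi\bar a=\bar a/(100n^4). \tag{4.1}$$
These normals are linearly independent. Indeed, pairing $\sum\alpha_k\tilde a^k=0$ with $y$ gives $\sum\alpha_k=0$. Then $a(\alpha)=0$, and so $\alpha=0$, because some index is not tight.

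Let $N=\lfloor n/2\rfloor$, and $J_j=\{2j-1,2j\}$ for $1\le j\le N$. The system consists of the following groups of rows.

1. For each vertex $y=p^i$, take the rows $\ell_{k,z}\le0$, $k\ne i$.
2. For each pair $(I,i)$ with $i\in I\subset\{1,\dots,N\}$, choose $y$ in the relative interior of the edge $[p^{2i-1},p^{2i}]$, with different points for different pairs. Take the rows $\sum_{k\in J}\ell_{k,z}\le0$ for $J=J_j$, $j\in I\setminus\{i\}$, and for $J=\{0,\dots,n\}\setminus\bigcup_{j\in I}J_j$.

Each of the points $z$ is feasible, and its tight rows are exactly those of its own group. As these are independent, every row defines a facet. Lemma 2.3 applies, by (4.1).

Put $b^j=a^{2j-1}+a^{2j}$. For nonempty $I\subset\{1,\dots,N\}$, let $(y^j)_{j\in I}$ be the basis dual to $(b^j)_{j\in I}$ in their span, and let $S_I=\sum_{j\in I}y^j(y^j)^\top$. Below, $\|S_I\|$ is the spectral norm.

The next lemma is a form of restricted invertibility (Bourgain and Tzafriri [4]). The averaging in its proof is that of randomly pivoted Cholesky factorization [6].

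**Lemma 4.2.** If (2.2) holds, some $I$ with $|I|\ge N/2$ satisfies $\|S_I\|=O(\ln^2n)\max_{j\in I}\|y^j\|^2$.

*Proof.* The number $1/\|y^j\|$ is the distance from $b^j$ to the span of the other $b^l$, $l\in I$. It is at most $2\bar a$. It is also at least $\bar a/(4n^4)$: apply (2.2) after subtracting the least coefficient from all the coefficients. So, with $\kappa=\lceil\ln n\rceil$, every nonempty $I$ satisfies
$$(4\bar a^2)^{-\kappa}\le\operatorname{tr}S_I^\kappa\le(16n^9/\bar a^2)^\kappa. \tag{4.2}$$

Removing $j$ from $I$ replaces $S=S_I$ by $\Pi S\Pi$, where $\Pi$ is the orthogonal projection onto $(y^j)^\perp$. Jensen's inequality, applied in an eigenbasis of $\Pi S\Pi$, gives
$$\operatorname{tr}(\Pi S\Pi)^\kappa\le\operatorname{tr}S^\kappa-\frac{(y^j,S^\kappa y^j)}{\|y^j\|^2}.$$
Average the subtracted term over $j$ with weights $\|y^j\|^2/\operatorname{tr}S$. The result is $\operatorname{tr}S^{\kappa+1}/\operatorname{tr}S$. By the power mean inequality,
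$$\operatorname{tr}S^{\kappa+1}\ge n^{-1/\kappa}(\operatorname{tr}S^\kappa)^{1+1/\kappa}\ge e^{-1}\|S\|\operatorname{tr}S^\kappa.$$
So some removal multiplies $\operatorname{tr}S^\kappa$ by at most $\exp(-\|S\|/(e\operatorname{tr}S))$.

Make $\lfloor N/2\rfloor$ such removals, starting from the full set. By (4.2), the ratios $\|S\|/\operatorname{tr}S$ met along the way have sum at most $e\kappa\ln(64n^9)$. One of them is therefore $O(\ln^2n/n)$. Finally, $\operatorname{tr}S\le n\max_j\|y^j\|^2$. QED

**Theorem 4.3.** The system just constructed, in which every row defines a facet, resists $\Omega(n^{3/2}/\ln n)$ steps under arbitrary selection rules.

*Proof.* We may assume that the metric is regular, so that (2.2) holds. Take $I$ from Lemma 4.2, and scale so that $\max_{j\in I}\|y^j\|=\|y^i\|=1$. Let $z$ be the point of the group $(I,i)$.

The normals of this group are perturbations of $b^j$, $j\in I\setminus\{i\}$, and of $b^0=-\sum_{j\in I}b^j$. Consider a combination
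$$c=u_0b^0+\sum_{j\in I}u_jb^j,\qquad u\ge0,\quad u_i=0,$$
and let $\tilde c$ be the same combination of the perturbed normals. By (2.2), (4.1) and duality,
$$\|\tilde c-c\|\le\|c\|/25,\qquad (c,y^j)=u_j-u_0\quad(j\in I). \tag{4.3}$$
The unit vector $d=-y^i$ is such a combination, with $u_0=1$ and $u_j=1-(y^i,y^j)$.

Start at $x^0=z+\tau\tilde d$, with $\tau>0$. Since $\tilde d$ is normal to $P$ at $z$, we have $g(x^0)=\|x^0-z\|=:D$. All iterates stay within $D$ of $z$. Choose $\tau$ so small that the rows of the other groups are satisfied on this ball.

For $s\le t$, the difference $x^s-x^t$ then has the form $\tilde c$, where $u$ accumulates the multipliers of the intervening steps. Moreover $\|\tilde c\|\le2D$ and $\|c\|\le3D$.

If $t-s\le|I|/2$, at least $|I|/2$ of the $u_j$, $j\in I$, vanish. By (4.3),
$$\tfrac12|I|\,u_0^2\le\sum_{j\in I}(c,y^j)^2\le9D^2\|S_I\|.$$
So a block of $\lfloor|I|/2\rfloor$ steps contributes $O(D\ln n/\sqrt n)$ to $u_0$.

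Now suppose that $g(x^q)<D/2$, and take $s=0$, $t=q$. Since $P\subset\{x:(\tilde d,x-z)\le0\}$, we have $(\tilde d,\tilde c)\ge\|\tilde d\|D/2\ge12D/25$. Hence
$$u_0=(d,c)\ge(\tilde d,\tilde c)-\frac{2D}{25}-\frac{3D}{25}>\frac D4.$$
This takes $\Omega(\sqrt n/\ln n)$ blocks, each of $\Omega(n)$ steps. QED

## 5. A conceptual algorithm with a nonellipsoidal metric

Let $K$ be a compact convex set with an interior, whose centroid is the origin. Let $h(a)=\max_{y\in K}(a,y)$, and put
$$\Lambda(\theta)=\ln\Big(\frac1{\operatorname{vol}K}\int_Ke^{(\theta,y)}dy\Big),\qquad u(\theta)=\nabla\Lambda(\theta).$$
Thus $u(\theta)$ is the mean of the density on $K$ proportional to $e^{(\theta,y)}$. It is interior to $K$, and $u(0)=0$.

**Algorithm 2.** The data are $K$, $x^0$ and numbers $0<r\le R$. Put $\delta=r/(4R)$.

1. Set $\theta=0$.
2. Set $x=x^0-2R\,[(1-\delta)u(\theta)-(1+\delta)u(-\theta)]$.
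3. Obtain at $x$ a vector $a\ne0$ (a row or a subgradient, as specified below), or stop.
4. Set $s=h(a)-(a,u(\theta))$, $s'=h(a)-(a,u(-\theta))$ and $\eta=\delta/(2(s+s'))$.
5. Replace $\theta$ by $\theta+\eta a$, and go to 2.

Integrating $\nabla^2\Lambda$ along the step shows that $x_+=x-\eta Ha$, for a positive definite $H$ that changes from step to step. So this is a variable metric method. Besides its data, it stores only the vector $\theta$.

Algorithm 2 is a form of mirror descent [14] built on the entropic barrier of Bubeck and Eldan [5]. Measuring steps in a barrier's local scale is familiar from online learning [1, 15]. The point specific to our problem is the pair of factors $1\pm\delta$. They turn a fixed margin into one proportional to the slacks $s$ and $s'$, so that the asymmetry of $K$ costs nothing.

We use one classical fact (see Barlow and Proschan [3]). If $X\ge0$ has a log-concave density and mean 1, then $E\varphi(X)\le\int_0^\infty\varphi(t)e^{-t}dt$ for every convex $\varphi$. Consequently
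$$\ln E\,e^{\lambda(X-1)}\le-\lambda-\ln(1-\lambda)\le\lambda^2\qquad(|\lambda|\le1/2). \tag{5.1}$$

**Lemma 5.1.** Let $x^0-p\in R(K-K)$. If each of the first $q$ steps satisfies $(a,x-p)\ge r\,h(a)$, then $q\le89\,n(R/r)^2$.

*Proof.* Write $x^0-p=2R(y-y')$ with $y,y'\in K/2$, and put
$$\Phi(\theta)=\Lambda(\theta)+\Lambda(-\theta)-(\theta,y-y').$$
The set $y+K/2$ lies in $K$, has centroid $y$, and has relative volume $2^{-n}$. Jensen's inequality therefore gives $\Lambda(\theta)\ge(\theta,y)-n\ln2$. The same holds for $-\theta$ and $y'$. Thus $\Phi\ge-2n\ln2$ everywhere, while $\Phi(0)=0$.

Consider one step, and let $u=u(\theta)$ and $u'=u(-\theta)$. Since $(a,u+u')=2h(a)-s-s'$ and $r=4R\delta$, the hypothesis is equivalent to
$$(a,y-y')-(a,u-u')\ge\delta(s+s'). \tag{5.2}$$

Let $Y$ have the density on $K$ with parameter $\theta$. Then $(h(a)-(a,Y))/s$ is nonnegative and has mean 1. Its density is log-concave, being a marginal of a log-concave density. The same holds for $-\theta$ and $s'$. As $\eta s,\eta s'\le\delta/2$, (5.1) gives
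$$\Lambda(\theta+\eta a)\le\Lambda(\theta)+\eta(a,u)+\eta^2s^2,$$
$$\Lambda(-\theta-\eta a)\le\Lambda(-\theta)-\eta(a,u')+\eta^2s'^2.$$
Together with (5.2), these give
$$\Phi(\theta+\eta a)-\Phi(\theta)\le\eta^2(s+s')^2-\eta\delta(s+s')=-\delta^2/4.$$
Hence $q\le8n\ln2/\delta^2\le89\,n(R/r)^2$. QED

For the system (LI), define
$$\phi(x)=\max_i\frac{(a^i,x)-b_i}{h(a^i)}.$$
Say that $K$ has *condition* $\mu\in(0,1]$ if $x\in P+(\phi(x)/\mu)K$ for all $x\notin P$.

For an ellipsoid, the best such $\mu$ is Goffin's condition number. If $\mu=1$, then $\phi(x)$ is exactly the distance $\min\{t\ge0:x\in P+tK\}$ for $x\notin P$. The condition is unchanged when the system is translated, so $K$ does not reveal the location of $P$.

**Lemma 5.2.** Every consistent system admits a body $K$ of condition 1.

*Proof.* We use Goffin's perturbation and compactification. Let $P_t=\{x:(a^i,x)\le b_i+t,\ i\in M\}$, and let $C$ be the recession cone of $P$. By the Minkowski–Weyl theorem,
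$$\{(x,t):0\le t\le1,\ x\in P_t\}=\operatorname{conv}\{(x^j,t_j)\}+C\times\{0\}$$
for finitely many points $(x^j,t_j)$. Let $w$ be the least positive $t_j$, and let $V=\operatorname{conv}\{x^j\}$.

Let $K'$ be the intersection of $P_w$ with a cube containing $V$ in its interior. It has an interior, since $V$ meets $P$. Let $\bar x$ be its centroid and put $K=K'-\bar x$. Then $h(a^i)\le b_i+w-(a^i,\bar x)$.

Let $\phi(x)=t>0$, and put $\lambda=t/(1+t)$ and $z=(x+t\bar x)/(1+t)$. The bound on $h$ gives $z\in P_{\lambda w}$. Separating the points with $t_j=0$ from the others, write
$$z=p+\beta(p'-p)+c,$$
where $p\in P\cap V$, $p'\in P_{t'}\cap V$, $t'\ge w$, $\beta t'=\lambda w$ and $c\in C$.

The point $p''=p+(w/t')(p'-p)$ lies in $P_w\cap V\subset K'$, and $z=(1-\lambda)p+\lambda p''+c$. Therefore
$$x=p+(1+t)c+t(p''-\bar x)\in P+tK.$$
QED

**Theorem 5.3.** Let $K$ have condition $\mu$ for (LI), and let $x^0\notin P$. Run Algorithm 2 with $R=\phi(x^0)/\mu$ and $r=\phi(x^0)/2$. In step 3 take any row with $(a^i,x)-b_i>r\,h(a^i)$, and stop if there is none. The algorithm stops within $356\,n/\mu^2$ steps, at a point with $\phi(x)\le\phi(x^0)/2$.

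In particular, every consistent system has a single body $K$ such that, from any $x^0\notin P$, restarting at each stop gives
$$\phi(x)\le2\cdot2^{-q/(356n)}\,\phi(x^0)$$
at the last restart point $x$ after $q$ steps, unless a point of $P$ has already been found.

*Proof.* There is $p\in P$ with $x^0-p\in RK\subset R(K-K)$. Every selected row satisfies $(a^i,x-p)\ge(a^i,x)-b_i>r\,h(a^i)$. Apply Lemma 5.1, and then Lemma 5.2. QED

The gain does not come from the way distance is measured. A multiple $E$ of the inertia ellipsoid of $K$ satisfies $E\subset K\subset nE$ [11]. So the same rate holds for the distance defined by $E$, with $2n$ in place of the leading factor 2. Theorems 3.3 and 4.3 rule out such an estimate for Algorithm 1.

The method also provides a substitute for the Hessian of a nondifferentiable convex function.

**Theorem 5.4.** Let $F:R^n\to R$ be convex, with $L=\{x:F(x)\le F(x^0)\}$ bounded and $F(x^0)>F^*=\min F$. Suppose that $L$ contains a translate of $K$ and is contained in a translate of $\beta K$. Run Algorithm 2 with $R=\beta$ and $r=1/2$, taking for $a$ any subgradient at $x$, and stopping if it is zero. Within $356\,n\beta^2$ steps some iterate satisfies
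$$F(x)-F^*\le\tfrac12\big(F(x^0)-F^*\big).$$

*Proof.* Let $\bar x+K\subset L$, let $x^*$ minimize $F$, and put $p=(x^*+\bar x)/2$. By convexity, $F\le(F^*+F(x^0))/2$ on $p+K/2$.

If $F(x)$ exceeds this value, a subgradient $a$ at $x$ satisfies $(a,x-y)>0$ for all $y\in p+K/2$. Thus $(a,x-p)>h(a)/2$. Also $x^0-p\in L-L\subset\beta(K-K)$. Apply Lemma 5.1. QED

Taking for $K$ the centered level set gives $\beta=1$. With $F(x)=\max_i((a^i,x)-b_i)$ and bounded level sets, this covers the maximal residual rule, which the theory of [8] leaves out. In that case the body may have to change after each halving.

The order $n$ is optimal for deterministic methods, even when the shape is known. This follows from the usual resisting oracle [14] for $F(x)=\|x-x^*\|_\infty$, with $x^0=0$ and $x^*\in\{-1,1\}^n$. At each query $x$, take the undecided coordinate with the largest $|x_j|$, and give $x^*_j$ the sign opposite to that of $x_j$. The value and a subgradient are then determined by the decided coordinates, and $F(x)\ge F(0)$ at each of the first $n$ queries.

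## 6. Conclusions

With the best fixed ellipsoid and the best relaxation parameters, the maximal distance method needs $\Theta(n^2)$ steps per halving in the worst case. No rule for selecting violated rows brings this below the order $n^{3/2}/\ln n$. The rate that Goffin conjectured is attained once the role of the Hessian is given to the convex body itself, used through its entropic barrier.

Several questions are not settled here. The example of section 3 is redundant and of exponential size, and we do not know whether $n^2$ steps can be forced without these features. The best selection rule is only located between $n^{3/2}/\ln n$ and $n^2$. Our lower bounds concern the first halving from a bad starting point, and they do not exclude faster asymptotic rates preceded by a superpolynomial constant. Finally, Algorithm 2 needs $K$ and $u(\theta)$, and we have not given a way to learn them cheaply during the iterations.
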